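# The Expressive Power of Graph Neural Networks with a Distribution of Edge-Type Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A heterogeneous graph can be passed to an ordinary graph neural network (GNN) by merging its edge types with scalar weights. The EMGNN model of Lee et al. (2024) draws these weights from a distribution and averages the outputs. We ask which relational GNNs, which keep the types apart, such an average can approximate uniformly over all graphs. We give an exact answer for continuous layers, any depth and any compact set of weights. When all convex weights are allowed, a relational GNN can be approximated if and only if its output, as a function of the edge weights, satisfies John's ultrahyperbolic equations from tomography. We also determine what a nonlinear readout adds. It follows that a meta-path with $s$ distinct edge types needs a network that sees $s$ merged graphs at once, and that the power of a distribution is determined by the Zariski closure of its support.

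## 1. Introduction

GNNs treat edge types in two common ways. Relational GNNs aggregate over each type separately (Schlichtkrull et al., 2018). Other models give type $i$ a scalar weight $\lambda_i$ and use the merged adjacency matrix $A_\lambda=\sum_i\lambda_iA_i$ (Yun et al., 2019; Wang et al., 2022). Lee et al. (2024) make $\lambda$ random. Their model runs a backbone GNN on $A_\lambda$, with the same $\lambda$ in every layer, and returns the expected output.

They suggest that the many graphs so generated may carry information similar to that used by dedicated heterogeneous architectures. This raises a question: *which relational computations can be recovered by averaging over merged graphs?*

The Weisfeiler–Leman test does not settle it. On a fixed graph, scalar weights already distinguish the same nodes as a relational GNN (Barceló et al., 2022). The network that does so depends on the graph. We ask instead for one model that works on all graphs, and find that the answer is a system of differential equations. Our contributions are as follows.

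- We characterize the relational GNNs that a distribution of merged graphs can approximate, with or without a readout.
- We determine the representable linear filters. Even the meta-path $A_1A_2$ is out of reach, whatever the depth, width and nonlinearity of the backbone.
- We determine when one distribution is more expressive than another. With two edge types, every additional graph strictly helps, and all infinite supports are equivalent.
- We construct a node classification task that one meta-path solves perfectly, while every fixed averaged model does asymptotically no better in loss than a coin toss.

Appendix A lists the notation, Appendix B discusses earlier work, and Appendix C contains all proofs.

## 2. Preliminaries

### 2.1. Relational Graph Neural Networks

Fix a number $\omega\ge2$ of edge types and a nonempty compact set $X$ of feature vectors. A *heterogeneous graph* is a finite simple undirected graph with at least one edge. Each edge has one type, and each node $v$ has a feature $x_v\in X$. Let $A_i$ be the adjacency matrix of type $i$ and $\Delta$ the maximum degree. We use the shift operators $S_i=A_i/\Delta$ and write
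$$w_{vu}=(S_1(v,u),\dots,S_\omega(v,u))\in\mathbb R^\omega .$$
Thus $\sum_u\|w_{vu}\|_1\le1$.

A *relational GNN* $F$ of depth $K\ge1$ consists of continuous maps $\phi_0,\dots,\phi_K$ and computes
$$h^0_v=\phi_0(x_v),\qquad a^k_v=\sum_u w_{vu}\otimes h_u^{k-1},\qquad h_v^k=\phi_k(x_v,a_v^k)\in\mathbb R^{d_k}.\tag{1}$$
We call $a_v^k$ an *aggregate*. The output is $F_v=h_v^K$, a scalar unless stated otherwise. Layers that also read $h_v^{k-1}$ are covered by taking $(h_v^0,\dots,h_v^k)$ as the state. The recursion makes sense for any real weights on a directed graph.

### 2.2. Averaging over Parametrized Graphs

Let $\Lambda$ be a nonempty compact set of real $r\times\omega$ matrices. For $\lambda\in\Lambda$, the graph $G_\lambda$ has weights $\lambda w_{vu}\in\mathbb R^r$, so it has one merged graph, or *channel*, for each row of $\lambda$. A *backbone* $\Psi$ is a network (1) run on these weights. Its depth and widths are arbitrary, and its maps may depend on $\lambda$, jointly continuously. An *averaged model* is
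$$\mathbf z_v=\mathbb E_{\lambda\sim\mu}[\Psi(\lambda)_v],\tag{2}$$
where $\mu$ is a probability distribution on $\Lambda$.

Write $\Lambda_r$ for the set of row-stochastic $r\times\omega$ matrices. The heterogeneous model of Lee et al. (2024) uses the simplex $\Lambda_1$, and their experiments use a finite grid in it.

## 3. The Problem Formulation

### 3.1. Uniform Representability

**Definition 1.** A relational GNN $F$ is *$\Lambda$-representable* if, for every $\epsilon>0$, some averaged model satisfies $|F_v-\mathbf z_v|\le\epsilon$ at every node of every heterogeneous graph. It is *$\Lambda$-representable with a readout* if the same holds for $\rho(\mathbf z_v)$, where $\mathbf z$ is vector-valued and $\rho$ is a continuous function that may depend on $\epsilon$.

**Theorem 1.** (Informal) *Averaging over the simplex reproduces a relational GNN exactly when, for any two edges $e,f$ and any two types $i,j$,*
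$$\frac{\partial^2F}{\partial w_{e,i}\,\partial w_{f,j}}=\frac{\partial^2F}{\partial w_{e,j}\,\partial w_{f,i}}.\tag{3}$$

***Discussion:*** The interaction of two edges may depend on which types they carry, but not on which edge carries which type. John (1938) used equations of this form to describe the range of the X-ray transform. They arise here because $G_\lambda$ projects every edge vector in the same direction.

### 3.2. The Equations of a Parameter Space

To differentiate in the weights, we evaluate networks on trees. Let $T$ be a finite rooted tree with features in $X$ and edge set $E$. Give each edge a weight $w_e\in\mathbb R^\omega$, and let each node aggregate over its children only. Denote the output at the root by $F_T(w)$. Let $\Omega_T$ be the open convex set on which all entries of $w$ are positive and $\sum_u\|w_{vu}\|_1<1$ for each $v$. The values of $F_T$ on $\Omega_T$ are determined by those of $F$ on heterogeneous graphs (Lemma 2).

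Let $R_\lambda\subseteq\mathbb R^\omega$ be the row space of $\lambda$. Let $I_E$ be the ideal of real polynomials in $(\xi_e)_{e\in E}\in(\mathbb R^\omega)^E$ that vanish on $\bigcup_{\lambda\in\Lambda}(R_\lambda)^E$.

**Definition 2.** A continuous function $f$ on an open subset of $(\mathbb R^\omega)^E$ is a *solution* if $q(\partial)f=0$, in the sense of distributions, for all $q\in I_E$. A network $F$ *satisfies the $\Lambda$-equations* if $F_T$ is a solution on $\Omega_T$ for every $T$.

For $\Lambda=\Lambda_r$, these equations reduce to
$$\det\Big[\frac{\partial}{\partial w_{e_a,i_b}}\Big]_{a,b=0}^{r}F_T=0\tag{4}$$
for all edges $e_0,\dots,e_r$ and types $i_0,\dots,i_r$ (Lemma 1). The case $r=1$ is (3).

## 4. The Characterization and Its Derivation

### 4.1. Averaged Models

The precise version of Theorem 1 is the following.

**Theorem 2.** *A relational GNN of depth $K$ is $\Lambda$-representable if and only if it satisfies the $\Lambda$-equations. In that case, the approximating backbones can have depth $K$, with parameters that depend on $\lambda$ only in a final linear layer. The distribution $\mu$ can be taken finitely supported, or equal to any prescribed distribution with support $\Lambda$.*

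Necessity follows from the chain rule and a limit argument. The converse is harder, because one model must serve all graphs, and an arbitrary polynomial approximation of the layers destroys the equations. We proceed in three steps.

1. We extend the equations from positive to signed edge weights, provided that the aggregates remain attainable.
2. We approximate each layer by combinations of *its own Taylor terms*. The resulting polynomial network is a limit of combinations of the smoothed network evaluated on larger signed trees. It therefore satisfies the equations exactly.
3. We expand the polynomial network into sums over trees. The equations force each coefficient to split into terms that a single $G_\lambda$ can compute.

**Example 1.** Let $\mathbf d_u=\sum_{u'}w_{uu'}$, and let $F_v=\sum_u\langle w_{vu},g(\mathbf d_u)\rangle$ for a smooth $g:\mathbb R^\omega\to\mathbb R^\omega$. Only consecutive edges give a nontrivial condition in (3), namely $\partial_jg_i=\partial_ig_j$. So $F$ is $\Lambda_1$-representable exactly when $g$ is a gradient field on $\{\mathbf d>0:\|\mathbf d\|_1<1\}$.

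### 4.2. Adding a Readout

A readout can combine information from different values of $\lambda$, but only at the node where the output is read.

**Theorem 3.** *A relational GNN $F$ is $\Lambda$-representable with a readout if and only if $F=\rho(F_1,\dots,F_m)$ on all heterogeneous graphs, for some continuous $\rho$ and some relational GNNs $F_j$ satisfying the $\Lambda$-equations. If $\phi_K(x,a)=g(x)+\ell(a)$ with $\ell$ linear, then $F$ is representable with a readout only if it is representable without one.*

**Example 2.** Let $X=[-1,1]^d$ and $\Theta\in\mathbb R^{\omega\times d}$. Consider the relational unit $F_v=\tanh\big(\sum_u\langle w_{vu},\Theta x_u\rangle\big)$. On a star, the left side of (4) is a minor of the vectors $\Theta x_u$, multiplied by $\tanh^{(r+1)}$ of the sum. Hence $F$ is $\Lambda_r$-representable exactly when $\operatorname{rank}\Theta\le r$. With a readout, $r=1$ suffices.

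## 5. Applications

In this section $X=[-1,1]$.

### 5.1. Meta-Paths

Put $\mathcal R_k=\sum_{\lambda\in\Lambda}R_\lambda^{\otimes k}\subseteq(\mathbb R^\omega)^{\otimes k}$.

**Corollary 1.** *With or without a readout, the filter*
$$\sum_{k=0}^K\ \sum_{i_1,\dots,i_k}c^k_{i_1\dots i_k}S_{i_1}\cdots S_{i_k}x$$
*is $\Lambda$-representable if and only if $c^k\in\mathcal R_k$ for every $k$. A single meta-path $S_{i_1}\cdots S_{i_k}x$ is $\Lambda_r$-representable if and only if it uses at most $r$ distinct types.*

Thus nonlinear backbones give no linear filters beyond those of linear backbones. For the simplex, $\mathcal R_k$ is the space of symmetric tensors. So $(S_1S_2+S_2S_1)x$ is representable, while $S_1S_2x$ is not.

### 5.2. The Choice of Distribution

**Corollary 2.** *Let $\Lambda,\Lambda'$ be nonempty compact subsets of the simplex. Every $\Lambda'$-representable relational GNN is $\Lambda$-representable if and only if every polynomial vanishing on $\Lambda$ vanishes on $\Lambda'$. The same holds with readouts.*

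In particular, any distribution that is not a point mass is strictly more expressive than each single graph in its support. For $\omega=2$, the 21-point grid of Lee et al. (2024) represents all symmetric filters of order at most 20, but not all of order 21. Any infinite support is as expressive as the whole interval.

### 5.3. A Node Classification Task

The obstruction also occurs in dense random graphs. Let $\mathcal E=\bigwedge\mathbb R^\omega$ be the exterior algebra, with its orthonormal basis $\mathbf e_I$, $I\subseteq[\omega]$. Let $\gamma_i$ be the sum of the map $\mathbf e_i\wedge\cdot$ and its adjoint. It is a symmetric signed permutation matrix. Let $\nu$ be the equal mixture of the uniform distributions on the unit sphere of $\mathcal E$ and on $\{\pm\mathbf e_{[\omega]}\}$.

Draw independent hidden positions $\mathbf s_1,\dots,\mathbf s_n\sim\nu$, and set $x_v=\langle\mathbf s_v,\mathbf e_\emptyset\rangle$. Independently for each pair $v,u$, place at most one edge, of type $i$ with probability
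$$P_i(\mathbf s_v,\mathbf s_u)=\frac{1+\langle\mathbf s_v,\gamma_i\mathbf s_u\rangle}{2\omega}.$$
The *target nodes* are those with $\mathbf s_v=\pm\mathbf e_{[\omega]}$, and the label is the sign.

**Theorem 4.** *As $n\to\infty$, with probability tending to one, the sign of $S_1\cdots S_\omega x$ classifies every target node correctly. In contrast, for every fixed averaged model with $r<\omega$, there is a vector $\mathbf z^*$ such that $\max_{v\text{ target}}\|\mathbf z_v-\mathbf z^*\|\to0$ in probability. Its mean softmax cross-entropy on the target nodes is therefore at least $\log2-o(1)$ in probability. For $\Lambda\subseteq\Lambda_r$, this remains true if each channel uses the GCN normalization with self-loops.*

The reason is that, in the limit, each $G_\lambda$ has a symmetry that reverses the labels. The symmetry varies with $\lambda$, and the heterogeneous graph has no such symmetry.

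## 6. Conclusion

Averaging over edge-type weights recovers exactly the relational GNNs that satisfy the differential equations of the parameter space. This shows that a distribution of graphs is more expressive than a single graph, and identifies what no distribution can recover. Our proof gives no bound on the width or the number of graphs needed for a given accuracy. Finding such bounds remains open.

## A. List of Notations

| Object | Symbol |
|---|---|
| Numbers of edge types, channels and layers | $\omega,\ r,\ K$ |
| Edge weight, state, aggregate | $w_{vu},\ h_v^k,\ a_v^k$ |
| Parameter space, row space, tensor space | $\Lambda,\ R_\lambda,\ \mathcal R_k$ |
| Relational GNN, backbone, averaged model | $F,\ \Psi,\ \mathbf z$ |
| Output on a tree, weight domain, ideal | $F_T,\ \Omega_T,\ I_E$ |
| Attainable aggregates and their interior | $C_k,\ U_k$ |

## B. Related Work

Barceló et al. (2022) and Huang et al. (2023) show that scaling messages by relation suffices to match the relational Weisfeiler–Leman test on a given graph. Wang et al. (2022) compare layer-dependent scalar weights with graph transformer networks. These works do not characterize uniform approximation. Ji et al. (2023) study linear filters averaged over shift operators, and Butler et al. (2023) study the noncommutative filters of Corollary 1.

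Uniform approximation over all graph sizes is studied by Rosenbluth et al. (2023), who compare aggregation functions. Böker et al. (2023) prove universality for one edge type on a compact space of iterated degree measures, and relate it to tree densities. Stone–Weierstrass arguments of that kind do not give Theorem 2, since solutions are not closed under products.

The closest work in method concerns ridge functions. Lin and Pinkus (1993) describe their span through the polynomials vanishing on the allowed directions. Pacini et al. (2025) use this theory to characterize shallow invariant networks of fixed input dimension by differential equations. The necessity in Theorem 2 rests on the same mechanism. For sufficiency, that theory gives approximants that depend on the tree and need not be message-passing networks. The new part is the construction of a single deep model for all graphs, together with the readout theorem and the consequences.

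## C. Theoretical Discussions

We use two classical results.

**Fact A** (see Bruns and Vetter, 1988). The $(r+1)$-minors generate the ideal of polynomials vanishing on all complex matrices of a given size and rank at most $r$.

**Fact B** (Ehrenpreis–Malgrange; Hörmander, 1990, Theorem 7.6.14). Let $Q$ be a finite matrix of polynomials and $U\subseteq\mathbb R^d$ an open convex set. Every smooth vector-valued $g$ with $Q(\partial)g=0$ on $U$ is a locally uniform limit of finite sums of functions $p(a)e^{\langle\zeta,a\rangle}$ that satisfy the same system. Here $p$ is a vector of complex polynomials and $\zeta\in\mathbb C^d$.

### C.1. The Proof of Necessity in Theorem 2

**Lemma 1.**

(a) *Solutions form a vector space closed under locally uniform limits. It contains $g((\lambda w_e)_e)$ for every continuous $g$ and every $\lambda\in\Lambda$.*

(b) *Let $\Phi(w)_{e'}=b_{e'}+\sum_em_{e'e}w_e$, with fixed vectors $b_{e'}$ and scalars $m_{e'e}$. If $f$ is a solution on $O'$ and $\Phi$ maps an open set $O$ into $O'$, then $f\circ\Phi$ is a solution on $O$. If $O'$ is convex and $f$ is continuous on its closure, then $\Phi(O)\subseteq\overline{O'}$ suffices.*

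(c) *If a polynomial is a solution on a nonempty open set, then its part of degree one in each $w_e$ has its coefficient tensor in $\mathcal R_{|E|}$.*

(d) *For $\Lambda=\Lambda_r$, the $\Lambda$-equations are equivalent to (4).*

*Proof.* (a) Distributional equations pass to locally uniform limits, so we may assume that $g$ is smooth. By the chain rule, $q(\partial)$ acts on $g$ through the polynomial $q((\lambda^{\top}\zeta_e)_e)$, which is zero.

(b) By local mollification, assume that $f$ is smooth. Then $q(\partial)(f\circ\Phi)=(q'(\partial)f)\circ\Phi$, where $q'(\xi)=q((\sum_{e'}m_{e'e}\xi_{e'})_e)$. Each $R_\lambda$ is a subspace, so $q'\in I_{E'}$. For the last claim, fix $w^*\in O'$, use $(1-t)\Phi+tw^*$, and let $t\downarrow0$.

(c) If a tensor $c$ is orthogonal to $\mathcal R_{|E|}$, then $q(\xi)=\langle c,\bigotimes_e\xi_e\rangle$ lies in $I_E$. The polynomial $q(\partial)f$ vanishes identically. Its value at $0$ is the pairing of $c$ with the coefficient tensor.

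(d) The minors lie in $I_E$. Conversely, let $q\in I_E$. By rescaling rows, $q(B\lambda)=0$ for all real $B$ and all positive $r\times\omega$ matrices $\lambda$. This is then a polynomial identity in $(B,\lambda)$, and Fact A applies. ∎

**Lemma 2.** *For every $T$ and $w\in\overline\Omega_T$, there is a sequence of heterogeneous graphs with marked nodes at which the output of every relational GNN, and of every averaged model, converges to its output on $(T,w)$.*

*Proof.* Start with one marked copy of the root. For each copy of a node $v$, each child $u$ and each type $i$, attach $\lfloor mw_{vu,i}\rfloor$ new copies of $u$ by undirected edges of type $i$. Add a disjoint star with $m+1$ edges, so that $\Delta=m+1$.

States in each layer are bounded independently of the graph, so a parent contributes $O(1/m)$ to an aggregate. By induction on $k$, the layer-$k$ states of the copies of each $v$ converge uniformly to $h_v^k$ as $m\to\infty$. For fixed $\lambda$, a backbone is a relational GNN. Its outputs are bounded uniformly in $\lambda$, so bounded convergence handles (2). ∎

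Suppose $|F-\mathbf z|\le\epsilon$ on all heterogeneous graphs. By Lemma 2, $|F_T-\mathbf z_T|\le\epsilon$ on $\Omega_T$. By Lemma 1(a) and Fubini's theorem, $\mathbf z_T$ is a solution. Letting $\epsilon\to0$ proves necessity.

### C.2. The Proof of Sufficiency in Theorem 2

***Attainable aggregates.*** Define compact sets
$$H_0=\phi_0(X),\quad C_k=\operatorname{conv}\big(\{0\}\cup\{\mathbf e_i\otimes h: i\le\omega,\ h\in H_{k-1}\}\big),\quad H_k=\phi_k(X\times C_k).$$
Every layer-$k$ aggregate on a heterogeneous graph, or on a tree with $w\in\overline\Omega_T$, lies in $C_k$. Conversely, by induction on $k$, every point of $C_k$ is the layer-$k$ aggregate at the root of such a tree of height at most $k$. Points of $(1-\delta)C_k$ need total weight at most $1-\delta$ at the root.

For $k<K$, replace $\mathbb R^{d_k}$ by the span of $H_k$, and compose $\phi_k$ with the projection onto it. This changes no output on the graphs and trees just mentioned. Each $C_k$ now has nonempty interior, denoted by $U_k$. Every compact subset of $U_k$ lies in $(1-\delta)C_k$ for some $\delta>0$.

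***Offsets.*** Edges below depth $K$ do not affect the output, so we consider trees of height at most $K$. A node at depth $K-k$ has *level* $k$. Give each node $v$ of level $k\ge1$ an offset $b_v$, and compute
$$a_v=b_v+\sum_uw_{vu}\otimes h_u,\qquad h_v=\phi_k(x_v,a_v),$$
with $h_v=\phi_0(x_v)$ at level $0$. Denote the output by $F_{T,b}(w)$. All networks constructed below keep the map $\phi_0$.

**Lemma 3.** *Let $F$ be any network with layers $\phi_k$, and let $F'$ have layers*
$$\phi'_k(x,a)=\sum_{j\in J_k}c_j(x)\,\phi_k(y_j(x),\alpha_j+t_ja),\tag{5}$$
*where $J_k$ is finite, $c_j(x)$ and $t_j$ are scalars, and $y_j(x)\in X$. Then $F'_{T,b}(w)$ is a fixed linear combination of outputs of $F$ on larger trees with fixed offsets, whose weights are fixed scalar multiples of the $w_e$. Their level-$k$ aggregates have the form $\alpha_j+t_ja'_v$, where $j\in J_k$ and $a'_v$ is a level-$k$ aggregate of $F'$.*

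*Proof.* At level $0$, use one index with $c=1$ and $y(x)=x$. For each $j\in J_K$, grow a tree from a copy $(\mathrm{root},j)$ as follows. A copy $(v,j)$ of level $k$ has feature $y_j(x_v)$ and, if $k\ge1$, offset $\alpha_j+t_jb_v$. For each child $u$ of $v$ and each $j'\in J_{k-1}$, it has a new child $(u,j')$, with weight $t_jc_{j'}(x_u)w_{vu}$.

By induction on the level and (5), the aggregate at $(v,j)$ is
$$\alpha_j+t_jb_v+t_j\sum_uw_{vu}\otimes h'_u=\alpha_j+t_ja'_v .$$
Applying (5) at the root finishes the proof. ∎

From now on, assume that $F$ satisfies the $\Lambda$-equations. Given radii $\eta_k>0$, let $\phi_k^\eta(x,\cdot)$ be the convolution of $\phi_k(x,\cdot)$ with a smooth probability density supported in the ball of radius $\eta_k$. Call the resulting network $F^\eta$. Let $U_k^\eta$ be the open convex set of points whose closed $\eta_k$-ball lies in $U_k$.

**Lemma 4.** *For every $T$ and $b$, the function $F^\eta_{T,b}$ is a solution on the open set of all real $w$ for which each level-$k$ aggregate lies in $U_k^\eta$, for every $k\ge1$.*

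*Proof.* We first treat small positive weights. Suppose the closed $\eta_k$-ball about each level-$k$ offset lies in $(1-\delta)C_k$. We claim that $F^\eta_{T,b}$ is a solution on $\delta\Omega_T$.

Approximate the convolutions locally uniformly by sums (5) with $c_j\ge0$, $\sum_jc_j=1$, $t_j=1$, $y_j(x)=x$ and $\|\alpha_j\|\le\eta_k$. For $w\in\delta\Omega_T$, the trees of Lemma 3 have nonnegative weights with total less than $\delta$ at each node. Their offsets lie in $(1-\delta)C_k$. Replace each offset by fixed branches that produce it, of total weight at most $1-\delta$. This gives ordinary trees $T'$ with weights in $\overline\Omega_{T'}$. Lemma 1(b) and then Lemma 1(a) prove the claim.

Now let $(b,w)$ be as in the statement, with aggregates $a_v$ and states $h_v$, and fix $q\in I_E$. By the chain rule, $q(\partial)F^\eta_{T,b}(w)$ is a polynomial in the weights, the level-$0$ states, and the values and derivatives of the maps $\phi^\eta_k(x_v,\cdot)$ at $a_v$. The offsets enter only through the aggregates. Hence there is a polynomial $\Pi$ such that
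$$q(\partial)F^\eta_{T,b'}(w')=\Pi(w')$$
for every pair $(b',w')$ whose aggregates are the same $a_v$.

For any $w'$, the offsets $b'_v=a_v-\sum_uw'_{vu}\otimes h_u$ give such a pair. A ball of radius slightly more than $\eta_k$ about each $a_v$ lies in $(1-\delta)C_k$, for some common $\delta>0$. So the claim applies for all sufficiently small positive $w'$, and gives $\Pi(w')=0$. Therefore $\Pi$ is the zero polynomial, and $\Pi(w)=0$. ∎

**Lemma 5.** *Let $g$ be a smooth vector-valued function on a nonempty open convex set $U$. Let $V(g)$ be the real span of the homogeneous polynomials*
$$g_{m,\alpha}(a)=\frac{d^m}{dt^m}\Big|_{t=0}g(\alpha+ta),\qquad m\ge0,\ \alpha\in U.$$
*Then $V(g)$ is invariant under translations and scalar dilations of $a$, and $g$ is a locally uniform limit on $U$ of elements of $V(g)$.*

*Proof.* Let $V_m$ be the span of the terms of degree $m$. It is finite-dimensional, hence closed. Since $\partial_{a_l}g_{m,\alpha}=m\,\partial_{\alpha_l}g_{m-1,\alpha}\in V_{m-1}$, the space $V(g)$ is closed under differentiation, and so under translation. It is graded, so it is closed under dilation.

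Let $M_m$ consist of the real row vectors $q$ of homogeneous polynomials of degree $m$ with $q(\partial)g=0$ on $U$. Any row vector $q$ of this degree satisfies $q(\partial)g_{m,\alpha}=m!\,(q(\partial)g)(\alpha)$. Thus $M_m$ is the annihilator of $V_m$ under the nondegenerate pairing $(q,p)\mapsto q(\partial)p$ in degree $m$. It follows that $V_m$ is the annihilator of $M_m$.

The module generated by all the $M_m$ is finitely generated. By Fact B, after taking real parts, $g$ is a locally uniform limit of real entire functions $f$ annihilated by every $M_m$. The degree-$m$ Taylor term $f_m$ of $f$ at $0$ satisfies $q(\partial)f_m=(q(\partial)f)(0)=0$ for $q\in M_m$. So $f_m\in V_m$, and the Taylor series converges locally uniformly to $f$. ∎

Call a network *polynomial* if each layer $k\ge1$ is a polynomial in $a$ with coefficients continuous in $x$.

**Lemma 6.** *For every $\epsilon>0$, some polynomial network $\widehat F$ of depth $K$ satisfies the $\Lambda$-equations and is within $\epsilon$ of $F$ on all heterogeneous graphs.*

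*Proof.* We first approximate one layer on $X\times C_k$. Fix $a^*\in U_k$, and put $\sigma(a)=a^*+t(a-a^*)$ with $t<1$ close to $1$. Then $\sigma(C_k)$ is a compact subset of $U_k$. For small $\eta_k$, it lies in $U_k^\eta$, and $\phi_k^\eta(x,\sigma(a))$ is uniformly close to $\phi_k(x,a)$.

By a partition of unity on $X$, this function is close to a finite sum $\sum_jc_j(x)\phi_k^\eta(y_j,\sigma(a))$. Apply Lemma 5 to each $\phi_k^\eta(y_j,\cdot)$ on $U_k^\eta$, and compose with $\sigma$. We conclude that $\phi_k$ can be approximated arbitrarily well on $X\times C_k$ by finite sums
$$p_k(x,a)=\sum_jc_j(x)\frac{d^{m_j}}{dt^{m_j}}\Big|_{t=0}\phi_k^\eta(y_j,\alpha_j+ta),\qquad\alpha_j\in U_k^\eta,\tag{6}$$
with continuous scalar functions $c_j$.

Choose the layers from the top down, starting with $\epsilon_K=\epsilon$. Take $p_k$ within $\epsilon_k/2$ of $\phi_k$ on $X\times C_k$. Then take $\epsilon_{k-1}$ so small that moving a point of $C_k$ by at most $\epsilon_{k-1}$ changes $p_k$ by at most $\epsilon_k/2$. Since $\sum_u\|w_{vu}\|_1\le1$, induction bounds the error in layer $k$ by $\epsilon_k$. Let $\widehat F$ be the resulting network.

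It remains to check the equations. Replace the derivatives in (6) by forward difference quotients of step $s$. The new layers converge locally uniformly to $p_k$ as $s\to0$. They have the form (5) relative to $F^\eta$, with $\alpha_j\in U_k^\eta$ and $t_j=O(s)$.

Fix $T$, with zero offsets. For small $s$, the aggregates $a'_v$ of this network are bounded uniformly in $s$ and in $w\in\Omega_T$. So all the aggregates $\alpha_j+t_ja'_v$ in Lemma 3 lie in $U_k^\eta$ once $s$ is small enough. By Lemmas 3, 4 and 1(b), the output is a solution on $\Omega_T$. So is its limit $\widehat F_T$. ∎

**Lemma 7.** *A polynomial network $\widehat F$ that satisfies the $\Lambda$-equations equals an averaged model of the kind described in Theorem 2.*

*Proof.* On any weighted directed graph, we have an expansion
$$\widehat F_v=\sum_\tau\sum_\pi\Big\langle c_\tau\big((x_{\pi(s)})_{s\in\tau}\big),\ \bigotimes_{(s,s')\in E(\tau)}w_{\pi(s)\pi(s')}\Big\rangle .\tag{7}$$
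Here $\tau$ runs over finitely many non-isomorphic rooted trees of height at most $K$, and $\pi$ runs over all maps from the nodes of $\tau$ to the graph that send the root to $v$. Each entry of the tensor $c_\tau$ is a finite sum of products of continuous functions of single features. The expansion follows by induction on the layers: aggregation adds an edge above a root, and multiplication identifies roots. Averaging each summand over $\operatorname{Aut}(\tau)$ does not change (7), so we assume that it is invariant.

Evaluate (7) on the tree $T=\tau$, with arbitrary features. Consider the terms of degree one in every edge weight. They come from maps $\pi$ that are bijective on edges, and such maps are isomorphisms. Their coefficient tensor is therefore $|\operatorname{Aut}(\tau)|\,c_\tau$. By Lemma 1(c), every value of $c_\tau$ lies in $\mathcal R_{|E(\tau)|}$.

This space has a basis of tensors, each of which is a product of rows of a single matrix in $\Lambda$. Expanding in that basis gives a finite sum $\widehat F=\sum_j\Phi_j(G_{\lambda_j})$, with $\lambda_j\in\Lambda$. Each $\Phi_j$ has the form
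$$\Phi_j(G_\lambda)_v=\sum_\pi\prod_{s\in\tau}g_s(x_{\pi(s)})\prod_{(s,s')\in E(\tau)}(\lambda w_{\pi(s)\pi(s')})_{l(s')},$$
for continuous functions $g_s$ and channel indices $l(s')$.

One backbone of depth $K$ computes all the $\Phi_j$ in parallel. A node $s$ of $\tau$ at level $k$ is assigned the coordinate
$$h^k_{v,s}=g_s(x_v)\prod_{s'\text{ child of }s}\ \sum_u(\lambda w_{vu})_{l(s')}\,h^{k-1}_{u,s'}.$$

Let $\mu$ be any distribution whose support contains the $\lambda_j$. Each $\Phi_j(G_\lambda)_v$ is a polynomial in $\lambda$, of degree at most some $D$ independent of the graph. Polynomials of degree at most $D$, restricted to the support of $\mu$, form a finite-dimensional inner product space in $L^2(\mu)$. Let $\theta_j$ represent evaluation at $\lambda_j$ in this space. Then
$$\widehat F=\mathbb E_{\lambda\sim\mu}\Big[\sum_j\theta_j(\lambda)\Phi_j(G_\lambda)\Big].\qquad∎$$

Lemmas 6 and 7 complete the proof of Theorem 2.

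### C.3. The Proof of Theorem 3

Suppose $F=\rho(F_1,\dots,F_m)$ as stated. By Theorem 2, we can approximate all the $F_j$ using one distribution with support $\Lambda$, and run the backbones in parallel. Uniform continuity of $\rho$ on bounded sets gives representability with a readout.

Conversely, assume that $F$ is representable with a readout. Define $C_K$ and $U_K$ as in Appendix C.2; this does not use the equations. Let $a_T(w)$ be the last aggregate at the root of a tree $T$. Let $N$ be the span of all vectors
$$\beta=\int a_T(w)\kappa(w)\,dw,\qquad\kappa=q(-\partial)\chi,$$
where $T$ is any tree, $q\in I_E$ and $\chi\in C_c^\infty(\Omega_T)$. By definition, for a linear form $\ell$, the network $\ell(a_v^K)$ satisfies the $\Lambda$-equations exactly when $\ell$ vanishes on $N$.

We claim that, for each such $\beta$, each $x\in X$ and each $a\in U_K$,
$$\phi_K(x,a+s\beta)=\phi_K(x,a)\quad\text{for all sufficiently small }|s|.\tag{8}$$
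Replacing $\kappa$ by $-\kappa$ if needed, take $s>0$. Let $\kappa_\pm$ be the positive and negative parts of $\kappa$, and put $b=a-s\int a_T\kappa_-$. There is $\delta>0$ such that $b\in(1-\delta)C_K$ and $s\int\kappa_\pm\le\delta$ for all small $s$.

Approximate $\kappa_\pm\,dw$ weakly by positive measures $\sum_jc_j^\pm\delta_{w^j}$ of the same mass, with finitely many $w^j\in\Omega_T$. Build two trees $T^\pm$. Each has root feature $x$ and the same fixed branches producing $b$. For each $j$, also attach the branches of $(T,w^j)$, multiplying their root edges by $sc_j^\pm$. The total weight at the root is at most $1$. Along the approximation, the outputs of $F$ on $T^+$ and $T^-$ tend to the left and right sides of (8).

Now fix a backbone and $\lambda\in\Lambda$. Let $\tilde a_\lambda(w)$ be its last aggregate at the root of $(T,w)$. On $T^\pm$, its last aggregate tends to a common term plus $s\int\tilde a_\lambda\kappa_\pm$. The function $\tilde a_\lambda$ depends only on $(\lambda w_e)_e$, so $\int\tilde a_\lambda\kappa=0$ by Lemma 1(a). The two limits are equal.

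By bounded convergence, every averaged model with a continuous readout has the same limit on $T^+$ and $T^-$. If it is within $\epsilon$ of $F$ on all heterogeneous graphs, then Lemma 2 shows that the two sides of (8) differ by at most $2\epsilon$. This proves (8).

Choose a basis of $N$ among the vectors $\beta$. By (8), $\phi_K(x,\cdot)$ is constant on segments in $U_K$ parallel to a basis vector. It is therefore locally constant, and hence constant, on each convex slice $(a+N)\cap U_K$. Shrinking towards an interior point and using continuity extends this to the slices of $C_K$.

Let $\ell_1,\dots,\ell_t$ be a basis of the linear forms vanishing on $N$. On the compact set $X\times C_K$, the map $\phi_K$ factors through $(x,\ell_1(a),\dots,\ell_t(a))$. The factor is continuous by compactness, and extends to a continuous $\rho$ by Tietze's theorem. The coordinates of $x_v$ and the networks $\ell_j(a_v^K)$ satisfy the $\Lambda$-equations, as required.

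Finally, if $\phi_K=g(x)+\ell(a)$, then (8) shows that $\ell$ vanishes on $N$. So $F$ itself satisfies the equations, and Theorem 2 applies. ∎

### C.4. The Proofs of Corollaries 1 and 2

*Corollary 1.* The filter has linear layers, so a readout makes no difference by Theorem 3. Take a path with $k$ edges, whose last node has feature $1$ and whose other nodes have feature $0$. The output is $\langle c^k,w_1\otimes\dots\otimes w_k\rangle$. Theorem 2 and Lemma 1(c) give $c^k\in\mathcal R_k$. Conversely, such a tensor is a linear combination of tensors that are each a product of rows of one $\lambda$. The filter then satisfies the equations by Lemma 1(a).

If a meta-path uses at most $r$ types, take the corresponding unit vectors as rows of $\lambda$. Otherwise, choose $r+1$ positions with distinct types. Applied to $\prod_jw_{j,i_j}$, the corresponding operator (4) leaves the product of the remaining factors, which is nonzero. ∎

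*Corollary 2.* A polynomial $q$ lies in $I_E(\Lambda)$ exactly when $\lambda\mapsto q((t_e\lambda)_e)$ vanishes on $\Lambda$ for all scalars $t_e$. The stated condition therefore gives $I_E(\Lambda)\subseteq I_E(\Lambda')$, and Theorems 2 and 3 apply.

Conversely, suppose a polynomial vanishes on $\Lambda$ but not at $\lambda'\in\Lambda'$. Using $\sum_i\lambda_i=1$, make it homogeneous of some degree $k$. It shows that $(\lambda')^{\otimes k}\notin\mathcal R_k$. By Corollary 1, $(\sum_i\lambda'_iS_i)^kx$ is $\Lambda'$-representable but not $\Lambda$-representable, even with a readout. ∎

### C.5. The Proof of Theorem 4

We begin with a standard convergence argument (cf. Keriven et al., 2020). Since $\nu$ has mean zero, $\int P_i(\mathbf s,\mathbf t)\,d\nu(\mathbf t)=1/(2\omega)$. By Hoeffding's inequality, with probability tending to one, every node has $(1+o(1))n/(2\omega)$ edges of each type. Thus $\Delta=(1+o(1))n/2$.

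Write $P=(P_1,\dots,P_\omega)$ and $x(\mathbf s)=\langle\mathbf s,\mathbf e_\emptyset\rangle$. For a relational GNN, define $\bar h^0(\mathbf s)=\phi_0(x(\mathbf s))$ and
$$\bar h^k(\mathbf s)=\phi_k\Big(x(\mathbf s),\ 2\int P(\mathbf s,\mathbf t)\otimes\bar h^{k-1}(\mathbf t)\,d\nu(\mathbf t)\Big).$$
Given $\mathbf s_v$, the vectors $(A_i(v,u))_i\otimes\bar h^{k-1}(\mathbf s_u)$, for $u\ne v$, are independent and bounded. Hoeffding's inequality, a union bound and induction on $k$ give
$$\max_v\|h_v^k-\bar h^k(\mathbf s_v)\|\to0\quad\text{in probability}.\tag{9}$$

Let $M=\int\mathbf t\mathbf t^\top d\nu(\mathbf t)$. The limit of $S_i$ sends the function $\langle\cdot,\mathbf y\rangle$ to $\omega^{-1}\langle\cdot,\gamma_iM\mathbf y\rangle$. We have $M\mathbf e_I=2^{-\omega-1}\mathbf e_I$ for $I\ne[\omega]$, and $\gamma_i\mathbf e_{\{i+1,\dots,\omega\}}=\mathbf e_{\{i,\dots,\omega\}}$. So the limit of $S_1\cdots S_\omega x$ is
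$$(2^{\omega+1}\omega)^{-\omega}\langle\mathbf s,\mathbf e_{[\omega]}\rangle .$$
Together with (9), this proves the first claim.

Fix $\lambda\in\Lambda$. Since $r<\omega$, some reflection $Q$ of $\mathbb R^\omega$ fixes $R_\lambda$ pointwise. The induced orthogonal map $\widehat Q$ of $\mathcal E$ fixes $\mathbf e_\emptyset$, negates $\mathbf e_{[\omega]}$, and commutes with $\sum_i\xi_i\gamma_i$ for every $\xi\in R_\lambda$. Hence it preserves $\nu$, the features and the kernel $\lambda P$.

By induction, the limit states of the backbone are invariant under $\widehat Q$. Its limit outputs at $\pm\mathbf e_{[\omega]}$ therefore have a common value $\mathbf z^*(\lambda)$. Set $\mathbf z^*=\mathbb E_\mu[\mathbf z^*(\lambda)]$. By (9) and bounded convergence,
$$\mathbb E\max_{v\text{ target}}\|\mathbf z_v-\mathbf z^*\|\le\int\mathbb E\max_{v\text{ target}}\|\Psi(\lambda)_v-\mathbf z^*(\lambda)\|\,d\mu(\lambda)\to0 .$$
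Each label has limiting frequency $1/2$ among the target nodes, which gives the bound on the loss.

Finally, for a stochastic row $\xi$, all weighted degrees of $\sum_i\xi_iA_i$ are $(1+o(1))n/(2\omega)$. Its GCN normalization with self-loops thus differs from $\omega\sum_i\xi_iS_i$ by $o(1)$ in the maximum absolute row-sum norm. The same argument applies. ∎

## D. Miscellaneous Discussions

***Scope.*** The results concern node outputs and the edge-type parametrization of Lee et al. (2024), not their edge perturbations or distance thresholds. Theorems 2 and 3 use normalization by the maximum degree. The positive results use an output layer that depends on $\lambda$, which their framework permits. The negative results also cover fully shared parameters.

***Restricted inputs.*** The lower bounds fix the model and let the degrees grow. They also use graphs whose edge types cannot be read off from node features. Suppose instead that the features reveal node types that determine the edge types, as can happen in bibliographic data. Then a backbone can separate the types by gating, and the obstruction disappears.

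***Changing the weights between layers.*** If $\lambda$ may change from layer to layer and nodes retain their states, then $\omega K$ layers simulate (1) by visiting the types one at a time. The equations come from holding $\lambda$ fixed throughout a forward pass.
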